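# Tight bounds for adapting automata and regular expressions to CTC outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much a pattern grows when the collapsing rule of Connectionist Temporal Classification (CTC) is built into it. Strauß, Leifert, Grüning and Labahn build one half of the rule, the deletion of blanks, into an ε-free automaton at the price of a constant factor. We show that this does not extend to the whole rule. For ε-free automata with $m\ge 2n$ transitions over $n$ characters, the worst-case number of transitions after the adaptation is $\Theta(m\log n)$. It is $\Theta(m\log^2 n)$ if unambiguity has to be preserved, so that probabilities can be summed, and $\Theta(mn)$ if determinism has to be preserved. In particular, the smallest unambiguous CTC topology without ε-inputs has $\Theta(n\log^2 n)$ transitions, whereas the standard one is quadratic. For regular expressions of size $m$ with unrestricted Kleene stars and $4096\le n\le m$, the worst-case size after the adaptation is $m^{\Theta(\log n)}$. The lower bounds are unconditional. They concern the size of descriptions, not the running time of arbitrary decoders.

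## 1 Introduction

A recognizer trained by CTC [4] scores sequences with one label per position. Such a sequence is turned into a word by merging repeated labels and then deleting blanks. Prior knowledge, such as a vocabulary or a number format, is stated in terms of words. Every constrained decoder therefore has to translate a description of words into a description of label sequences.

Strauß et al. [14] describe the feasible words by a regular expression and convert it into an automaton without ε-transitions. Their extended automaton accounts for the blanks and is larger only by a constant factor. The merging of repetitions is left to the decoding recursion, for notational convenience. In their conclusion they point out that summing over all label sequences calls for an unambiguous or deterministic automaton. This raises two questions. Can the extension be completed at a similar price? Is the price higher for summation than for maximization?

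We answer both with matching bounds. The price is a factor $\log n$ for maximization and $\log^2 n$ for summation, where $n$ is the number of characters. The hard patterns merely count characters, like the pattern `[0-9]{3,5}` in [14]. If one rewrites the regular expression itself, the growth can be superpolynomial.

In speech recognition, the translation is done by composition with a transducer called the CTC topology [12]. The exact topology of Xiang and Ou [15] has $(n+1)^2$ transitions. Laptev et al. [10] identify this size as a memory bottleneck and explain why ε-inputs complicate training. They propose topologies of linear size, which change the collapsing rule. We know of no earlier exact topology without ε-inputs of subquadratic size, and of no superlinear lower bound for nondeterministic ones.

Hromkovič et al. [8] convert expressions of size $m$ into ε-free automata with $O(m\log^2m)$ transitions, and Schnitger [13] proved that this is optimal over large alphabets. His bound holds for all nondeterministic automata. Our $\log^2n$ has a different cause, since one logarithm disappears when ambiguity is allowed.

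Testing that two neighboring labels differ is a problem about set pairs. We use the inequality of Bollobás [1] and a construction of Füredi, Gyárfás and Király [2]. Holzman [7] and recently King, Magnan and Palmer [9] sharpened the inequality for pairs that meet in exactly one point. Such results concern a single boundary between two labels and cannot give more than order $n\log n$.

For regular expressions, Gelade and Neven [3] and Gruber and Holzer [5] proved that intersection can cause exponential growth. There both languages are designed for the purpose, while the CTC rule is fixed. We take the connection between expression size and tree-depth from Gruber and Holzer [5, 6], and an argument about components from McNaughton [11].

In contrast to the set pair bounds, our main lower bound couples consecutive boundaries. We follow the sparsest vector in an affine hull of forward vectors. If there are too few transitions, this vector becomes sparser on average with every character, which cannot go on indefinitely.

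Sections 2 and 3 fix the notation. Section 4 contains the constructions and the theorems, and Section 5 gives some concrete sizes. The proofs follow the conclusion, in the appendix.

## 2 Paths and decoding

We mostly use the notation of [14]. The alphabet $\Sigma$ has $n\ge2$ *characters*. The *labels* are the elements of $\Sigma'=\Sigma\cup\{\star\}$, where $\star$ is the blank. A *path* is a sequence of labels, and its *blocks* are its maximal constant pieces. The map $\mathcal F$ replaces each block by one label and then deletes the blanks.

A network output consists of positive numbers $y_{t,l}$ for $1\le t\le T$ and $l\in\Sigma'$, with $\sum_l y_{t,l}=1$. A path $\pi$ of length $T$ has probability $\mathrm P(\pi)=\prod_t y_{t,\pi_t}$. For a language $L\subseteq\Sigma^*$, a decoder asks for the maximum or for the sum of $\mathrm P(\pi)$ over the paths of length $T$ in $\mathcal F^{-1}(L)$.

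## 3 Expressions and automata

**Definition 1 (size of an expression).** Regular expressions are built from letters, $\varepsilon$ and $\emptyset$ by alternation, concatenation and the Kleene star. The *size* is the number of leaves of the syntax tree, and $\mathcal L(r)$ is the language of $r$. Where *classes* are allowed, a leaf may be any set of letters.

**Definition 2 (automaton).** An automaton has one initial state, a set of final states and a set of *transitions* $(p,l,q)$ with *tail* $p$, letter $l$ and *head* $q$. It may be nondeterministic. Unless stated otherwise, it has no ε-transitions. It is *unambiguous* if no input has two accepting runs. An *arc* is an ordered pair of states joined by at least one transition.

Arcs are thus the aggregated transitions of [14]. A lower bound on arcs is also one on transitions.

### 3.1 Complete adaptation to $\mathcal F$

**Definition 3 (adapted automaton, topology).** An automaton over $\Sigma'$ is *adapted to $L$* if it accepts $\mathcal F^{-1}(L)$. It is *summing* if its transitions and final states can be given positive real weights such that every accepted path has weight 1. Here weights are multiplied along an accepting run and added over all accepting runs.

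A *topology* is an automaton over $\Sigma'$ whose transitions also output words. It has to accept every path $\pi$, and every accepting run on $\pi$ has to output $\mathcal F(\pi)$.

On any adapted automaton, the Viterbi recursion finds the maximum of Section 2. The forward recursion finds the sum for all network outputs exactly if every feasible path has weight 1, as one sees by letting the rows of the output tend to unit vectors. Unambiguous adapted automata are summing. Weights also admit ambiguous automata that split a path among several runs.

**Example 4.** The pattern `.{k}` describes $\Sigma^k$. Its automaton is a chain with $k$ arcs and $kn$ transitions, and the extended automaton of [14] has $3k+1$ arcs. The latter is not yet adapted: for $k=2$ it accepts $aa$ and rejects $aab$. Identifying the ends of the chain gives a deterministic automaton for $(\Sigma^k)^*$, again with $kn$ transitions.

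## 4 Smallest adaptations

### 4.1 Topologies

The standard topology [15] has the labels as states. All are final, and $\star$ is initial. For all labels $a,b$ there is a transition $(a,b,b)$, which outputs $b$ unless $b\in\{a,\star\}$. This topology is deterministic and has $n+1$ transitions per label.

To save transitions, we let the automaton guess a witness that two neighboring blocks have different labels. Let $S$ be a set of *boundary states* containing $q_{\rm in}$ and $q_{\rm out}$. For each label $b$ choose disjoint sets $I_b,O_b\subseteq S$ with $q_{\rm in}\in I_b$ and $q_{\rm out}\in O_b$, and a relation $G_b\subseteq I_b\times O_b$. The state set is $S\cup\Sigma'$. The initial state is $q_{\rm in}$, and the final states are $q_{\rm in}$ and $q_{\rm out}$. The transitions reading $b$ are

$$p\to q\quad((p,q)\in G_b),\qquad p\to b\quad(p\in I_b),\qquad b\to b,\qquad b\to q\quad(q\in O_b).\tag{1}$$

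Those leaving $S$ output $b$, unless $b=\star$. All others output nothing.

**Theorem 5.**

1. There is an unambiguous topology with at most $(2\lceil\log_5(n+1)\rceil+2)^2$ transitions per label.
2. There is a topology with $O(\log n)$ transitions per label.
3. Let $L$ be accepted by an automaton $A$ with $m\ge1$ transitions. Then $L$ has an adapted automaton with $O(m\log n)$ transitions. If $A$ is unambiguous, it has an unambiguous one with $O(m\log^2n)$ transitions. If $A$ is deterministic, it has a deterministic one with $O(mn)$ transitions.

The deterministic case is the usual composition and is included for comparison.

### 4.2 Lower bounds for automata

The first bound shows that aggregating labels does not help. The $3k+1$ arcs of Example 4 grow by a factor of order at least $n\log n$.

**Theorem 6.** Let $k\ge2$. Every automaton adapted to $\Sigma^k$ has at least $\frac12(k-1)n\log_2n$ arcs. Every deterministic one has at least $(k-1)n(n-1)$ arcs.

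The main result is that summation costs a second logarithm.

**Theorem 7.** There is a function $\Lambda=\Lambda(n)=(1/e-o(1))\ln^2n$ such that the following holds for all sufficiently large $n$ and all $k\ge2$. Every summing automaton adapted to $(\Sigma^k)^*$ has at least $kn\Lambda$ transitions. Every summing automaton adapted to $\Sigma^k$ has at least $kn\Lambda^{1-1/k}$ transitions.

For $k\ge\ln\ln n$, the second bound is $\Omega(kn\log^2n)$. So the effect does not depend on the Kleene star.

**Corollary 8.** Let $m\ge2n$, and consider the languages accepted by deterministic automata with at most $m$ transitions. The minimum numbers of transitions are as follows.

| requirement | adapted automaton, worst case | topology |
|---|---|---|
| none | $\Theta(m\log n)$ | $\Theta(n\log n)$ |
| unambiguous | $\Theta(m\log^2n)$ | $\Theta(n\log^2n)$ |
| deterministic | $\Theta(mn)$ | $\Theta(n^2)$ |

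For large $n$, the smallest unambiguous topology has between $0.36\,n\ln^2n$ and $1.55\,n\ln^2n$ transitions.

**Remark 9.** The absence of ε-transitions is essential. Order the labels and provide an ascending and a descending chain of ε-transitions. After a block $a$, enter one of the chains just beyond $a$, and leave it at any $b$ by reading $b$. This gives an unambiguous transducer of linear size. Our bounds apply to graphs in which every transition consumes a position, which is the form chosen in [14].

### 4.3 Regular expressions

One might try to avoid automata and rewrite the expression so that it matches paths directly.

**Theorem 10.**

1. If $r$ has size $m\ge2$, with classes allowed, then $\mathcal F^{-1}(\mathcal L(r))$ has an expression without classes of size $m^{O(\log n)}$.
2. For all $4096\le n\le m$ there is an expression $r$ without classes, of size at most $m$, such that every expression for $\mathcal F^{-1}(\mathcal L(r))$ has size $m^{\Omega(\log n)}$, even with classes.

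**Remark 11.** For $n=m$ the worst case is $m^{\Theta(\log m)}$. The hard expression has nested stars. It can be decoded in the position-by-position order described in [14], but not in the arc-by-arc order preferred there.

## 5 Graph sizes

The unambiguous topology is explicit and has small constants. The table evaluates the formula of Theorem 5. We have not measured running times.

| labels, including the blank | standard topology | Theorem 5.1 |
|---:|---:|---:|
| 125 | 15,625 | 8,000 |
| 512 | 262,144 | 51,200 |
| 2,048 | 4,194,304 | 294,912 |
| 8,192 | 67,108,864 | 1,605,632 |

The saving matters for patterns with large character classes. It need not appear for a vocabulary automaton in which few characters enter and leave each state.

## 6 Conclusion

We determined the price of completing the adaptation begun in [14]. For ε-free automata it is a factor $\log n$ for the most likely path and $\log^2n$ for the total probability. Hence the constant factor of the extended automaton cannot be kept, but the quadratic topology can be replaced by a nearly linear one without changing any probability. Regular expressions with nested stars can grow quasi-polynomially. The leading constant for unambiguous topologies remains open.

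## Appendix

### Proof of Theorem 5

Cut an accepting run of the automaton (1) at its visits to $S$. Each piece reads a power of one label $b$ and leads from $I_b$ to $O_b$. Since $O_b\cap I_b=\emptyset$, consecutive pieces have different labels. So the pieces are the blocks of the path $\pi$, and the output is $\mathcal F(\pi)$. It remains to count accepting runs. The empty path has exactly one.

**Part 1.** We use the set pairs of [2]. Let $h=\lceil\log_5(n+1)\rceil$ and identify the labels with distinct words $b_1\dots b_h$ over $\mathbb Z_5$. Put

$$O_b=\{q_{\rm out}\}\cup\{(b_1\dots b_{i-1},\,b_i+x): 1\le i\le h,\ x\in\{0,1\}\},$$

$$I_b=\{q_{\rm in}\}\cup\{(b_1\dots b_{i-1},\,b_i+x'): 1\le i\le h,\ x'\in\{2,4\}\},$$

and $G_b=I_b\times O_b$. The differences $x'-x$ take each nonzero value in $\mathbb Z_5$ exactly once. Hence $O_b\cap I_b=\emptyset$. For $a\ne b$, the set $O_a\cap I_b$ has exactly one element, which belongs to the first digit where $a$ and $b$ differ. Thus every path has exactly one accepting run. There are $(|I_b|+1)(|O_b|+1)=(2h+2)^2$ transitions per label.

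**Part 2.** By the Gilbert–Varshamov bound there are binary words $z_b$, $b\in\Sigma'$, of length $\ell=O(\log n)$ and pairwise distance at least $\ell/4$.

There is also a set $E\subseteq[\ell]^2$ of at most $100\ell$ pairs that meets $U\times V$ whenever $|U|,|V|\ge\ell/8$. This is the usual random construction of an expander: $100\ell$ independent uniform pairs fail with probability at most $4^\ell e^{-100\ell/64}<1$.

Put

$$S=\{q_{\rm in},q_{\rm out}\}\cup([\ell]\times\{0,1\}),\quad O_b=\{q_{\rm out}\}\cup\{(i,z_b(i))\}_i,\quad I_b=\{q_{\rm in}\}\cup\{(i,1-z_b(i))\}_i.\tag{2}$$

Let $G_b$ contain the pairs of $I_b\times O_b$ that involve $q_{\rm in}$ or $q_{\rm out}$, and those whose indices form a pair of $E$. This gives $O(\ell)$ transitions per label.

We claim that after each block, with label $a$ say, the automaton can be in $q_{\rm out}$ and in all but fewer than $\ell/8$ of the states $(i,z_a(i))$. After the first block, all of $O_a$ is reachable. Let the next block have label $b\neq a$. At least $\ell/4$ of the states $(i,z_a(i))$ lie in $I_b$, so more than $\ell/8$ states of $I_b$ are reachable. If the block has length at least two, all of $O_b$ is reached. If it has length one, $q_{\rm out}$ is reached, and the choice of $E$ shows that fewer than $\ell/8$ indices are missed. So every path is accepted.

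**Part 3.** We may assume that all states of $A$ are reachable, so there are at most $m+1$. Take one of the two topologies above or the standard one, with at most $D$ transitions per label, and form its product with $A$. A transition with output $b$ is paired with each $b$-transition of $A$. A transition without output leaves the state of $A$ unchanged. Keep only the reachable states.

An accepting run of the product on $\pi$ is a pair of accepting runs, one of the topology on $\pi$ and one of $A$ on $\mathcal F(\pi)$. So the product is adapted to $L$. It is unambiguous or deterministic if both factors are.

In all three topologies, a transition that reads a character $b$ without output leaves the state $b$. In that state the last output was $b$, so $A$ is at the head of a $b$-transition. Hence each topology transition reading $b$ is copied at most as often as $A$ has $b$-transitions. Each transition reading $\star$ is copied at most $m+1$ times. The total is at most $(2m+1)D$. ∎

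### Types of transitions

The next two proofs share some notation. Let $k\ge2$, let $L$ be $\Sigma^k$ or $(\Sigma^k)^*$, and take an automaton adapted to $L$. Delete all transitions that lie on no accepting run. For $(\Sigma^k)^*$, word lengths and the index $j$ below are read modulo $k$.

For $1\le j\le k$ and $b\in\Sigma$, let $X_{j,b}$ be the set of paths $x$ that end in $b$ and have $|\mathcal F(x)|=j$. A transition has *type* $(j,b)$ if it is the last transition of a run from the initial state on some $x\in X_{j,b}$.

Each transition reading a character $b$ has exactly one type. Indeed, fix a path $x'$ leading from its head to a final state. If a run on $x$ ends with this transition, then $xx'$ is accepted. Since

$$|\mathcal F(xx')|=|\mathcal F(x)|+|\mathcal F(bx')|-1,$$

the path $x'$ determines $j$.

Let $I_{j,b}$ and $O_{j,b}$ be the sets of tails and heads of the transitions of type $(j,b)$. Appending $b$ to a path of $X_{j,a}$ shows:

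$$\text{a $b$-transition leaving }O_{j,a}\text{ has type }(j,b)\text{ if }a=b,\text{ and type }(j+1,b)\text{ if }a\ne b.\tag{3}$$

In particular, $O_{j,b}\cap I_{j+1,b}=\emptyset$.

### Proof of Theorem 6

The sets $P_{j,a}=O_{j,a}\cap I_{j,a}$ are pairwise disjoint. To see this, let a state lie in $P_{j,a}\cap P_{j',b}$. If $a=b$, then (3) gives $j=j'$. If $a\ne b$, it gives both $j'=j+1$ and $j=j'+1$, which is impossible.

Fix $j<k$. Let $U_a$ be the set of heads of the transitions of type $(j,a)$ leaving $P_{j,a}$. Let $V_b$ be the set of tails of the transitions of type $(j+1,b)$ entering $P_{j+1,b}$. Then $U_b\cap V_b=\emptyset$. For $a\ne b$, consider an accepting run on

$$(a\star)^{j-1}\,aa\,bb\,(\star b)^{k-j-1}.$$

Its state between $aa$ and $bb$ lies in $U_a\cap V_b$.

Bollobás' theorem [1] states that finite sets with $U_a\cap V_b=\emptyset$ exactly for $a=b$ satisfy

$$\sum_b\binom{|U_b|+|V_b|}{|U_b|}^{-1}\le1.$$

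Thus $\sum_b2^{-|U_b|-|V_b|}\le1$, and convexity gives $\sum_b(|U_b|+|V_b|)\ge n\log_2n$.

At least $|U_b|$ arcs leave $P_{j,b}$, and at least $|V_b|$ arcs enter $P_{j+1,b}$. Summing over $b$ and $j<k$ counts each arc at most once by its tail and once by its head. This proves the first bound.

In a deterministic automaton, every path of $X_{j,a}$ leads to a state of $P_{j,a}$. For $j<k$, this state has an arc into each of the $n-1$ disjoint sets $P_{j+1,b}$ with $b\ne a$. This proves the second bound. ∎

### Proof of Theorem 7

We write $\operatorname{GM}$ for the geometric mean and $\operatorname{supp}$ for the set of nonzero coordinates. An affine combination has real coefficients with sum 1. For a function $\delta$ and a set $U$, put $\delta(U)=\sum_{p\in U}\delta(p)$.

**Lemma 12.** Let $B$ be a set of $\nu$ indices, $Q$ a finite set and $s\ge1$. For each $b\in B$, let $u_b\in\mathbb R^Q$ have at most $s$ nonzero coordinates, and let $\delta_b:Q\to[0,\infty)$ vanish on $\operatorname{supp}u_b$. Put $d_b=\delta_b(Q)$. Suppose that $0<t_b\le d_b$ and that

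$$t_b\le\delta_b(\operatorname{supp}v)$$

for every affine combination $v$ of the vectors $u_a$ with $a\ne b$. Then, for $1\le g\le\sqrt\nu$,

$$\operatorname*{GM}_{b\in B}\frac{d_b}{t_b}\ \ge\ \frac{\ln^2(\nu/g^2)}{e\,(1+1/g)^2\,s}.$$

*Proof.* Let $H=\lfloor\nu/g^2\rfloor$. We may assume $|Q|\ge H$ by adding coordinates on which all $u_b$ and $\delta_b$ vanish. Put

$$c_p=g+|\{a\in B:p\in\operatorname{supp}u_a\}|$$

and number the coordinates so that $c_1\ge c_2\ge\dots$. Then

$$\sum_{p\le H}c_p\le Hg+\nu s\le(1+1/g)\,\nu s.\tag{4}$$

**1: Cancelling the frequent coordinates.** Fix $i\in\{1,\dots,H\}$ and truncate all vectors to their first $i-1$ coordinates. Partition $B$ greedily into groups $B_1,B_2,\dots$, where each group is a maximal set of remaining indices whose truncated vectors are affinely independent. Each group has at most $i$ elements. Let $\rho_i(b)$ be the number of the group containing $b$. The $l$-th smallest of these numbers is at least $l/i$, so

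$$\operatorname*{GM}_b\rho_i(b)\ge\frac{(\nu!)^{1/\nu}}{i}\ge\frac{\nu}{ei}.\tag{5}$$

Let $r<\rho_i(b)$. By maximality, some affine combination $v$ of the vectors $u_a$, $a\in B_r$, agrees with $u_b$ on the coordinates $p<i$. These coordinates contribute nothing to $\delta_b(\operatorname{supp}v)$, because $\delta_b$ vanishes on $\operatorname{supp}u_b$. Hence

$$t_b\le\sum_{a\in B_r}\ \sum_{p\ge i,\ p\in\operatorname{supp}u_a}\delta_b(p).$$

Add these inequalities for all $r<\rho_i(b)$, and add $t_b\le d_b$. Since the groups are disjoint,

$$\rho_i(b)\,t_b\le d_b+\sum_{p\ge i}c_p\,\delta_b(p).\tag{6}$$

**2: Combining the truncations.** Put $w_1=1/c_1$ and $w_i=1/c_i-1/c_{i-1}\ge0$ for $2\le i\le H$. Multiply (6) by $w_i$ and sum over $i\le H$. The first term on the right receives the factor $1/c_H\le1/g$. In the second term, $\delta_b(p)$ receives the factor $c_p/c_{\min(p,H)}\le1$. Therefore

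$$(1+1/g)\,\frac{d_b}{t_b}\ge\sum_{i\le H}w_i\,\rho_i(b).$$

The geometric mean is concave and homogeneous, hence superadditive. With (5) we obtain

$$(1+1/g)\operatorname*{GM}_b\frac{d_b}{t_b}\ge\frac\nu e\sum_{i\le H}\frac{w_i}{i}.$$

Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_{i\le H}\frac{w_i}i\ \ge\ \sum_{p\le H}\frac1{p(p+1)c_p}\ \ge\ \frac{\Big(\sum_{p\le H}\frac1{\sqrt{p(p+1)}}\Big)^2}{\sum_{p\le H}c_p}\ \ge\ \frac{\ln^2(H+1)}{(1+1/g)\,\nu s}.$$

The last step uses (4) and $\ln(1+1/p)\le1/\sqrt{p(p+1)}$. Since $H+1\ge\nu/g^2\ge1$, the lemma follows. ∎

We now prove the theorem. Fix weights as in Definition 3. For a path $x$, let $\alpha(x)$ be the forward vector. Its coordinate $q$ is the total weight of the runs on $x$ from the initial state to $q$. Let $M_b$ be the matrix of the weights of the $b$-transitions, so that $\alpha(xb)=\alpha(x)M_b$.

Let $\mathcal A_{j,b}$ be the affine hull of $\{\alpha(x):x\in X_{j,b}\}$. Its vectors are supported in $O_{j,b}$. For every $x\in X_{j,b}$, the path $x(\star b)^{k-j}$ has weight 1. So one linear functional takes the value 1 on all of $\mathcal A_{j,b}$, and therefore

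$$0\notin\mathcal A_{j,b}.$$

This is the only use of the summing property.

Let $s_{j,b}$ be the smallest support size in $\mathcal A_{j,b}$, and let $d_{j,b}$ be the number of transitions of type $(j,b)$. Then

$$1\le s_{j,b}\le d_{j,b}.\tag{7}$$

Fix $j$, with $j<k$ in the case $L=\Sigma^k$. Choose $u_b\in\mathcal A_{j,b}$ with support size $s_{j,b}$. Let $\delta_b(p)$ count the transitions of type $(j+1,b)$ leaving $p$. This function has total $d_{j+1,b}$, and by (3) it vanishes on $\operatorname{supp}u_b$.

Let $v$ be an affine combination of vectors $u_a$ with $a\ne b$. Then $vM_b\in\mathcal A_{j+1,b}$. Every state in the support of $vM_b$ is the head of a $b$-transition leaving $\operatorname{supp}v$, and by (3) this transition has type $(j+1,b)$. Thus

$$s_{j+1,b}\le\delta_b(\operatorname{supp}v).$$

So Lemma 12 applies to any set of characters, with $t_b=s_{j+1,b}$.

Consider the ratios

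$$R_b=\frac{d_{j+1,b}\;s_{j,b}}{s_{j+1,b}}\ \ge\ s_{j,b}\ \ge\ 1$$

and put

$$\Lambda_0=\frac{\ln^2(n/\ln^5n)}{e\,(1+1/\ln n)^2},\qquad\Lambda=\Lambda_0^{\,1-1/\ln n}=(1/e-o(1))\ln^2n.$$

For large $n$ we have $1\le\Lambda_0\le\ln^2n$. Partition the characters according to the value $s=s_{j,b}$. There are three kinds of parts.

- If $s\ge\ln^2n$, then $R_b\ge\Lambda_0$ on the whole part.
- If the part has at least $n/\ln^3n$ elements, Lemma 12 with $g=\ln n$ shows that the geometric mean of $R_b$ over the part is at least $\Lambda_0$.
- The other parts number at most $\ln^2n$, so they contain at most $n/\ln n$ characters in total. For these we use $R_b\ge1$.

Altogether, $\operatorname{GM}_{b\in\Sigma}R_b\ge\Lambda$.

Multiply these inequalities over $j$. For $(\Sigma^k)^*$ all numbers $s_{j,b}$ cancel, and $\operatorname{GM}_{j,b}d_{j,b}\ge\Lambda$. For $\Sigma^k$ the factors $s_{1,b}/s_{k,b}$ remain. By (7) they are at most $d_{1,b}$, so $\operatorname{GM}_{j,b}d_{j,b}\ge\Lambda^{1-1/k}$. In both cases the number of transitions is at least

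$$\sum_{j,b}d_{j,b}\ge kn\operatorname*{GM}_{j,b}d_{j,b}.\qquad∎$$

### Proof of Corollary 8

The upper bounds come from Theorem 5 and the standard topology. Note that $4/\ln^25<1.55$.

For the lower bounds on adapted automata, take $k=\lfloor m/n\rfloor$ in Example 4 and apply Theorems 6 and 7. For bounded $n$, Theorem 6 suffices.

The product of a topology with a deterministic automaton for $L$ with $c$ states is adapted to $L$. It has at most $c$ times as many transitions as the topology, and it inherits unambiguity and determinism. Taking $L=\Sigma^2$ and $c=3$ in Theorem 6 gives the first and third rows. Taking $L=(\Sigma^2)^*$ and $c=2$ in Theorem 7 shows that an unambiguous topology has at least $n\Lambda$ transitions, and $1/e>0.36$. ∎

### Proof of Theorem 10

The *tree-depth* $\operatorname{td}$ of the empty graph is 0. For a disconnected graph it is the maximum over the components. For a connected graph $G$ it is $1+\min_v\operatorname{td}(G-v)$. It does not increase when we pass to a subgraph. We apply it to sets of states, ignoring the directions of transitions.

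Take an expression of size $m$, possibly with classes. After removing double stars, its syntax tree has at most $4m$ nodes. Thompson's construction gives an automaton with ε-transitions and two states per node. Transitions only join states of one node, of a parent and a child, or of two siblings.

Every tree has a node whose removal leaves components of at most half the size. Deleting the states of this node and of its children, at most six states, leaves no transition between different components. Recursion on the components shows that Thompson's automaton satisfies

$$\operatorname{td}\le6\log_2(8m).\tag{8}$$

**Part 1.** Let $Q$ be the state set of Thompson's automaton for $r$, with initial state $q_0$ and final state $q_f$. Take $S$, $I_b$ and $O_b$ from (2). Build a graph on $Q\times S$ with the following edges.

- An ε-transition $q\to q'$ gives edges $(q,p)\to(q',p)$ labeled $\varepsilon$, for all $p\in S$.
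- A $b$-transition $q\to q'$ gives edges $(q,p)\to(q',p')$ labeled $bb^*$, for all $(p,p')\in I_b\times O_b$.
- Each $q$ gives edges $(q,p)\to(q,p')$ labeled $\star\star^*$, for all $(p,p')\in I_\star\times O_\star$.

We have $O_a\cap I_b\ne\emptyset$ exactly for $a\ne b$. So the walks from $(q_0,q_{\rm in})$ to $(q_f,q_{\rm in})$ or $(q_f,q_{\rm out})$ describe $\mathcal F^{-1}(\mathcal L(r))$. Deleting all $|S|$ copies of a state in place of the state itself shows that this graph has tree-depth $O(\log n\log m)$. Merge parallel edges and label missing edges by $\emptyset$. Then every label has size at most $w=2n+3$.

We eliminate states as in [6]. Let $Z$ be a vertex set of tree-depth at most $t$, and let $x,y$ be any vertices. Consider the walks from $x$ to $y$ that have at least one inner vertex and all inner vertices in $Z$. We claim that they are described by an expression of size at most $4^tw|Z|$, which is omitted if $Z$ is empty.

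If $Z$ is disconnected, take the alternation over its components. Otherwise choose $v$ with $\operatorname{td}(Z-v)\le t-1$. Let $E'(x,y)$ be the expression for $Z-v$, and let $E(x,y)$ be its alternation with the label of the edge $x\to y$. Then

$$E'(x,y)\ \big|\ E(x,v)\,E(v,v)^*\,E(v,y)$$

describes the walks and has size at most $4^tw(|Z|-1)+3w\le4^tw|Z|$. This proves the claim. Taking $Z=Q\times S$ and adding the direct edges gives total size $2^{O(\log n\log m)}$.

**Part 2.** Let $g,h\ge1$ be integers and $\kappa=2^{2g+1}$. There are *levels* $1,\dots,2^h$ and *colors* $1,\dots,\kappa$. A *step* $f=(i,i',a,b)$, where $|i-i'|=1$, leaves level $i$ with color $a$ and enters level $i'$ with color $b$. Its *marker* is

$$\mu(f)=\langle i'-i,\ i\bmod2,\ a,\ b\rangle.$$

We use the $\kappa$ colors and the $4\kappa^2$ markers as characters. Let $W_{i,i'}$ be the alternation of the words $a\,\mu(i,i',a,b)\,b$ over all colors $a,b$. Define

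$$r_{2^h}=\varepsilon,\qquad r_i=(W_{i,i+1}\;r_{i+1}\;W_{i+1,i})^*,\qquad r=r_1.$$

The size of $r$ is at most $6\kappa^22^h$. We show that every expression for $\mathcal F^{-1}(\mathcal L(r))$ has size at least $2^{gh/6}/8$.

**1: Reduction to walks.** A step $f'$ *follows* $f$ if it leaves the level that $f$ enters, and does so with a different color. A *walk* is a sequence of steps in which each follows its predecessor.

Take Thompson's automaton of an expression for $\mathcal F^{-1}(\mathcal L(r))$. Delete the transitions reading $\star$, turn those reading colors into ε-transitions, and delete everything that lies on no accepting run. Call the result $N$. By (8), it suffices to show $\operatorname{td}(N)\ge gh$.

The paths without blanks collapse exactly to the words without equal neighbors. Hence $N$ accepts exactly the words in

$$\mu(f_1)^+\cdots\mu(f_l)^+,$$

where $f_1\dots f_l$ ranges over the walks from level 1 to level 1, including the empty one.

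Consecutive steps have different markers because of the parity entry. So a prefix of an accepted word determines its steps. Moreover, each marker transition of $N$ belongs to one step only. Indeed, its marker fixes the colors and the direction, and any fixed continuation to the final state fixes the level by counting back from level 1.

Suppose that two marker transitions occur in a run with only ε-transitions between them, and that they belong to the steps $f$ and $f'$. Extending the run to an accepting one shows that

$$f'=f\quad\text{or}\quad f'\text{ follows }f.\tag{9}$$

A run between any two states *traces* a walk if its marker transitions belong, one by one, to the steps of the walk.

**2: Regions.** A *region* $R$ consists of an interval $J$ of at least two levels and of color sets $C_i$ with $|C_i|\ge2$ for $i\in J$. An *$R$-walk* is a nonempty walk that stays in $J$ and uses only colors of $C_i$ at level $i$. The two colors of a step can be chosen independently. So every $R$-walk can be extended at both ends, and any two $R$-walks are pieces of a common one.

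A set $Z$ of states *carries* $R$ if every $R$-walk is traced by a run inside $Z$. The set of all states carries the region with all levels and all colors.

If $Z$ carries $R$, then so does one of its connected components. Otherwise choose for each component an $R$-walk that is not traced in it, and join these walks into one. A run tracing the joined walk lies in a single component, a contradiction.

**3: Deleting a state.** Let $Z$ carry $R$, let $|C_i|\ge4$ for all $i\in J$, and let $q\in Z$. We claim that $Z-q$ carries a region $R'$ that arises from $R$ by removing at most half of the colors from at most one set $C_i$.

Let $\mathrm{In}$ be the set of steps having a transition from whose head $q$ is reachable by zero or more ε-transitions. Let $\mathrm{Out}$ be the set of steps having a transition whose tail is reachable from $q$ in this way. Every pair in $\mathrm{In}\times\mathrm{Out}$ satisfies (9). Call such a pair $(f,f')$ a *junction* if $f'$ follows $f$. It is located at the level that $f$ enters. We choose $R'$ so that no junction is an $R'$-walk.

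**a:** All junctions are located at one level $i$. If $i\notin J$, keep $R$. Otherwise let $U$ be the set of colors with which steps of $\mathrm{In}$ enter $i$, and $V$ the set of colors with which steps of $\mathrm{Out}$ leave $i$. A step entering $i$ differs from a step leaving $i$, so (9) gives $U\cap V=\emptyset$. Replace $C_i$ by the larger of $C_i\setminus U$ and $C_i\setminus V$.

**b:** There are junctions $(f_1,f_1')$ and $(f_2,f_2')$ at levels $i\ne i'$. No step follows both $f_1$ and $f_2$, so (9) gives $\mathrm{Out}\subseteq\{f_1,f_2\}$. Since $f_1'\ne f_1$, we have $f_2=f_1'$. Thus $f_1$ enters $i$ and $f_2$ leaves $i$. If $i\notin J$, keep $R$. Otherwise remove from $C_i$ the two colors that these steps use at level $i$. Then no step of $\mathrm{Out}$ occurs in an $R'$-walk.

Now take an $R'$-walk, extend it within $R'$ by one step at each end, and trace the result inside $Z$. Consider the piece of this run from the head of the first marker transition to the tail of the last. It traces the original walk. It avoids $q$, since a visit to $q$ would exhibit a junction. This proves the claim.

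**4: Counting the deletions.** Start with all states and the full region. In one *move*, replace $Z$ by a component carrying $R$, and delete a state that lowers the tree-depth of this component by one. Replace $R$ by $R'$, and charge one unit to the level whose color set shrank, if there is one. A level with charge $c$ has at least $\kappa/2^c$ colors left.

We carry out $h$ phases of $g$ moves. At the start of each phase, the total charge on $J$ is at most $g$. Before each move it is then at most $2g-1$, so every color set has at least four elements and the move is possible. After the phase, the charge is at most $2g$. Unless this was the last phase, replace $J$ by a half of it with charge at most $g$. The set $Z$ still carries the smaller region, and in the last phase $J$ still has two levels.

Each of the $gh$ moves lowers the tree-depth by at least one. Hence $\operatorname{td}(N)\ge gh$.

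Finally, let $4096\le n\le m$. Choose $g$ maximal with $\kappa\le n^{1/4}$, and $h$ maximal with $6\kappa^22^h\le m$. Then $g\ge1$ and $\kappa+4\kappa^2\le n$. Moreover, $g=\Omega(\log n)$ and $2^h>\sqrt m/12$. So the lower bound $2^{gh/6}/8$ is $m^{\Omega(\log n)}$. ∎
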